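# A short proof that ε-Greedy is risk averse

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a learning algorithm that chooses repeatedly between a sure reward of 0 and a fair gamble on ±1. Haupt and Narayanan's risk aversion theorem says that ε-Greedy with vanishing exploration takes the sure reward with probability tending to one. This article gives a short, self-contained proof. We split the path of cumulative rewards at its last visit to −1. The path leaves this level upward and downward with equal probability, and a computation of three moments shows that a downward excursion is far more likely to last. No reflection principle, concentration bound or random walk asymptotics are needed. An appendix, which the main proof does not use, extends the argument to any finite number of arms with square-integrable rewards.

## 1 Introduction

An online learning algorithm only sees the rewards of the actions it takes. An action that starts badly is rarely tried again, so its estimate is slow to recover. Only volatile actions can be unlucky in this way, and an algorithm that merely compares average rewards can therefore come to avoid risk.

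The basic example has two arms. One always pays 0, and the other pays 1 or −1 with equal probability. The main theorem of Haupt and Narayanan (2022) states that the probability with which ε-Greedy pulls the first arm tends to one. Their argument has six claims. It shows that the time since the cumulative reward was last zero diverges, converts this time into a number of pulls, and estimates a survival probability. It uses Stirling's formula, the reflection principle and the asymptotic mean displacement of a random walk.

This article makes two contributions:

1. We prove the theorem from one path decomposition and one moment computation. The only tools are the Markov property and Hölder's inequality. The proof covers every exploration rate that tends to zero, whether or not it is monotone or summable.

2. We show that the approach does not depend on the special form of the example. Combined with two classical random walk estimates, it covers several arms and asymmetric rewards. This includes the form that the theorem takes in the journal version, Haupt and Narayanan (2024).

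Section 2 fixes the model, and section 3 contains the entire proof. We compare it with earlier work in section 4 and conclude in section 5. The extension is in Appendix A.

## 2 Model and Definitions

A bandit problem consists of a set $A$ of $k$ arms with reward distributions $(F_a)_{a\in A}$. In each round $t=1,2,\dots$, an algorithm pulls an arm $a_t$ and observes a fresh draw $r_t\sim F_{a_t}$. By *time $t$* we mean the end of round $t$.

**Example 1 (ε-Greedy).** Fix a sequence $(\varepsilon_t)$ in $[0,1]$. In round $t$, with probability $\varepsilon_t$, the algorithm *explores* by pulling a uniformly random arm. Otherwise it pulls an arm whose average past reward is highest, breaking ties uniformly. An arm that has not yet been pulled has average 0.

These conventions give the dynamics in equation (1) of Haupt and Narayanan (2022). As there, a *risky choice* has two arms: a non-risky arm $n$ that pays 0, and a risky arm $r$ whose reward has mean 0 and finite positive variance.

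**Definition 1.** *An algorithm is fully risk-averse in a risky choice if $\mathbb P[a_t=n]\to1$ as $t\to\infty$.*

## 3 Risk Aversion of ε-Greedy

The following is Theorem 1 of Haupt and Narayanan (2022), without its hypothesis $\sum_t\varepsilon_t=\infty$.

**Theorem 1.** *Let the risky arm pay $1$ or $-1$ with equal probability. If $\varepsilon_t\to0$, then ε-Greedy is fully risk-averse.*

The idea is to use the level −1 as a mirror. The cumulative reward leaves this level upward and downward equally often. It moves quickly above the level and slowly below it, so an old excursion that is still running probably lies below. A young excursion is unlikely on either side, because leaving −1 requires exploration.

*Proof.* Let $X_t=r_1+\dots+r_t$ be the *advantage walk*, with $X_0=0$. It has the same sign as the risky arm's average. Given the past, the risky arm is therefore pulled in round $t$ with probability

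$$
\begin{cases}
1-\varepsilon_t/2 & \text{if } X_{t-1}>0,\\
1/2 & \text{if } X_{t-1}=0,\\
\varepsilon_t/2 & \text{if } X_{t-1}<0.
\end{cases}
$$

The walk makes a fair ±1 move when this happens and stays put otherwise. In particular it is a Markov chain, and $\mathbb P[a_{t+1}=r]\le\varepsilon_{t+1}/2+\mathbb P[X_t\ge0]$. We show that $\mathbb P[X_t\ge0]\to0$.

**Claim 1.** *Let $(Y_j)$ start at $Y_0=1$ and be absorbed at $0$. Suppose that before absorption, given the past, it makes a fair ±1 move with probability between $\ell$ and $u$ and otherwise stays put. Then $p=\mathbb P[Y_m>0]$ satisfies*

$$
p\ge\frac1{\sqrt{1+3um}}\qquad\text{and}\qquad \ell mp\le\sqrt{1+3um}.
$$

*Proof.* A fair move from $y$ changes $y$, $y^2$ and $y^3$ on average by $0$, $1$ and $3y$. Hence $\mathbb E[Y_j]=1$ for all $j$, and

$$
\mathbb E[Y_m^2]\ge\ell\sum_{j<m}\mathbb P[Y_j>0]\ge\ell mp,
\qquad
\mathbb E[Y_m^3]\le1+3u\sum_{j<m}\mathbb E[Y_j]=1+3um.
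$$

Hölder's inequality gives $1=\mathbb E[Y_m]^3\le p^2\,\mathbb E[Y_m^3]$ and $\mathbb E[Y_m^2]^2\le\mathbb E[Y_m]\,\mathbb E[Y_m^3]$. The two bounds follow. □

Fix $t$. Let $\alpha_s$ be the probability that the walk, started from $0$ at time $s$, avoids $-1$ through time $t$. Let $\beta_s$ be the same probability for the walk started from $-2$. Put $w_0=1$ and

$$
w_s=\frac{\varepsilon_s}{4}\,\mathbb P[X_{s-1}=-1]\qquad(s\ge1).
$$

This is the probability of a move from $-1$ to $0$ in round $s$, and also that of a move from $-1$ to $-2$. We split according to the round in which the walk last left $-1$, with $s=0$ for paths that never visited it:

$$
\mathbb P[X_t\ge0]=\sum_{s=0}^t w_s\alpha_s,
\qquad
\sum_{s=1}^t w_s\beta_s=\mathbb P[X_t\le-2]\le1. \tag{1}
$$

To compare the sums, apply Claim 1 to $Y_j=|X_{s+j}+1|$, stopped at $0$, with $m=t-s$. Above $-1$ we may take $\ell=1/2$ and $u=1$, so

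$$
\alpha_s\le\frac{2\sqrt{1+3(t-s)}}{t-s}\le\frac4{\sqrt{t-s}}\qquad(s<t). \tag{2}
$$

Fix an integer $K\ge1$, and choose $T\ge1$ such that $\varepsilon_i\le1/K$ for all $i>T$. Below $-1$ and after time $T$ we may take $\ell=0$ and $u=1/K$, so

$$
\beta_s\ge\frac1{\sqrt{1+3(t-s)/K}}\ge\frac{\sqrt K}{2\sqrt{t-s}}\ge\frac{\sqrt K}{8}\,\alpha_s\qquad(T\le s\le t-K). \tag{3}
$$

Now let $t\ge T+K$. In the first sum of (1), use (2) for $s<T$, use (3) and the second sum for $T\le s\le t-K$, and use $w_s\alpha_s\le\varepsilon_s$ for the last $K$ terms. This gives

$$
\mathbb P[X_t\ge0]\le\frac{4T}{\sqrt{t-T}}+\frac8{\sqrt K}+\sum_{s=t-K+1}^t\varepsilon_s .
$$

The first and last terms vanish as $t\to\infty$. Since $K$ was arbitrary, $\mathbb P[X_t\ge0]\to0$. □

Haupt and Narayanan (2022) remark, without proof, that the divergence of $\sum_t\varepsilon_t$ is not essential. The argument above confirms this and needs no separate case for it.

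## 4 Related Work

The proof relates to earlier arguments for the theorem, to the study of adaptive sampling, and to the fluctuation theory of random walks.

**Earlier proofs:** The theorem, the advantage walk and the reduction to its sign are due to Haupt and Narayanan (2022). The shortest earlier argument we know is in Haupt and Narayanan (2024), which treats symmetric continuous sub-Gaussian rewards and notes that ±1 rewards are also covered. It argues that the time since the last zero crossing diverges, controls the number of pulls by Hoeffding's inequality, and cites the $1/\sqrt{\pi m}$ asymptotics for the probability that a random walk stays positive. Our proof does without the first two steps and replaces the citation by Claim 1. Both versions thank the MathOverflow user fedja. We have not seen that exchange and cannot rule out an overlap with it.

There is also a logical difference. Both earlier arguments evaluate an unconditional survival probability at a random horizon determined by the age of the current excursion. This step needs further justification, because the start of that excursion is not a stopping time. For example, when $\varepsilon_t\equiv1$ the age diverges in probability and survival probabilities tend to zero, yet $\mathbb P[X_t>0]\to1/2$. In (1) the Markov property is used only at deterministic times, and (3) brings in the slowness of the walk on the negative side.

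**Adaptive sampling:** That avoiding actions with poor records can produce risk aversion is known as the hot stove effect; see Denrell and March (2001) and Denrell (2007). Shin et al. (2019) study the related negative bias of sample means in bandit problems.

**Random walks:** Our individual tools are standard. Last-exit decompositions are classical for Markov chains (Chung, 1967). So is the use of Hölder's inequality to compare moments; see, for example, Berger (1997). Survival bounds of order $m^{-1/2}$ are well known, and Ott and Velenik (2025, Appendix A) give a martingale proof for inhomogeneous walks that they credit to Quentin Berger. A continuous analogue of the advantage walk, with a constant speed on each side, is the oscillating Brownian motion of Keilson and Wellner (1978). Our contribution is to combine the decomposition at −1 with the three-moment estimate to prove Theorem 1.

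## 5 Conclusion and Discussion

The risk aversion of ε-Greedy follows from comparing two sums that have the same weights. Two choices keep the comparison short. Splitting at −1 rather than at 0 makes each weight $w_s$, $s\ge1$, at most $\varepsilon_s$, so ties and recent crossings need no argument of their own. Computing moments round by round means that rounds never have to be converted into pulls.

The argument does rely on a deterministic best arm, which provides a fixed threshold for the other arms' reward sums. It does not address a choice between two random arms with the same mean.

## A General Rewards and Several Arms

The next result contains Theorem 1 of Haupt and Narayanan (2024) and removes its assumptions of symmetry, continuity and sub-Gaussian tails.

**Theorem 2.** *Let $\varepsilon_t\to0$ and $\sum_t\varepsilon_t=\infty$. Suppose that arm $n$ pays $0$, and that every other arm has a square-integrable reward with either negative mean, or mean zero and positive variance. Then ε-Greedy satisfies $\mathbb P[a_t=n]\to1$.*

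In place of Claim 1 we use two published estimates. Let $(H_j)$ be a random walk from $0$ whose i.i.d. increments have mean zero and finite positive variance. There are $c,C>0$ such that, for all integers $m\ge0$ and all real $y\ge0$,

$$
\mathbb P\Big[\min_{j\le m}H_j\ge-y\Big]\le\frac{C(1+y)}{\sqrt{m+1}},
\qquad
\mathbb P\Big[\max_{j\le m}H_j\le0\Big]\ge\frac c{\sqrt{m+1}}. \tag{4}
$$

For the first, see Pemantle and Peres (1995) or Ford (2009, Lemma 6.1 of the arXiv version). For the second, see Feller (1971, Sections XII.7 and XVIII.5).

*Proof.* Draw in advance, independently, each arm's sequence of rewards and each round's exploration decision. Let $R$ be the set of mean-zero arms other than $n$. Multiplying all rewards by a positive constant does not change the algorithm's choices, so we may assume that every arm in $R$ pays at most $-1$ with positive probability. Take $c$ and $C$ valid for all arms in $R$.

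Let $X_t^a$ be the total reward from arm $a$ up to time $t$. An arm with a negative total is pulled only through exploration, which in round $t$ has probability $\varepsilon_t/k$. An arm *leads* if its average is maximal, and it is then pulled next with probability at least $1/k$. An arm $a\in R$ *enters* at time $s$ if $s=0$ or $X_{s-1}^a<0\le X_s^a$. Put

$$
v_s^a=\mathbb E\big[(1+X_s^a)\,\mathbf 1\{a\text{ enters at }s\}\big].
$$

**Claim 2.** *For each $a\in R$, $\ \sum_{s=0}^t v_s^a/\sqrt{t-s+1}\to0$ as $t\to\infty$.*

*Proof.* Drop the superscript and let $\xi\sim F_a$. For integers $j\ge0$ and $s\ge1$, set

$$
I_j=[-j-1,-j),\qquad w_{sj}=\frac{\varepsilon_s}k\,\mathbb P[X_{s-1}\in I_j],\qquad \psi_j=\mathbb E[(1+\xi)\mathbf 1\{\xi>j\}].
$$

Then $\Psi:=\sum_j\psi_j\le\mathbb E[(1+|\xi|)^2]<\infty$. An entry from $I_j$ requires a reward $\xi>j$ and lands below $\xi$. Hence

$$
v_s\le\sum_j\psi_jw_{sj}\le\Psi\varepsilon_s\qquad(s\ge1). \tag{5}
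$$

Given a history with $X_s<0$, let $\beta_s$ now denote the probability that $X_i\le X_s$ for all $s\le i\le t$. Let $N$ count the rounds in $(s,t]$ in which exploration selects $a$. It is independent of the history and of the walk $H$ formed by the arm's subsequent rewards. So $\beta_s$ does not depend on the history, and (4) and Jensen's inequality give

$$
\beta_s=\mathbb P\Big[\max_{j\le N}H_j\le0\Big]\ge c\Big(1+\sum_{i=s+1}^t\varepsilon_i\Big)^{-1/2}.
$$

Let $\rho=\mathbb P[\xi\le-1]>0$. Consider the event that $X_{s-1}\in I_j$, the total drops by at least $1$ in round $s$, and it stays at most $X_s$ through time $t$. This event has probability $\rho w_{sj}\beta_s$. It makes $s-1$ the last visit to $I_j$ up to time $t$, so for fixed $j$ these events are disjoint. With (5), this gives $\sum_{s=1}^t v_s\beta_s\le\Psi/\rho$.

Take $K$ and $T$ as in section 3. For $T\le s\le t-K$ we have $\beta_s\ge c\sqrt{K/(2(t-s))}$. Splitting into the same three ranges yields, for $t\ge T+K$,

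$$
\sum_{s=0}^t\frac{v_s}{\sqrt{t-s+1}}\le\frac{\sum_{s<T}v_s}{\sqrt{t-T}}+\frac\Psi{c\rho}\sqrt{\frac2K}+\Psi\sum_{s=t-K+1}^t\varepsilon_s .
$$

Let $t\to\infty$ and then $K\to\infty$. □

Fix $t$. If $a\in R$ enters at $s\le t$, let $D_s^a$ count the times $i\in[s,t]$ at which $a$ leads and $X_s^a,\dots,X_i^a\ge0$. Otherwise let $D_s^a=0$.

**Claim 3.** $\mathbb E[D_s^a]\le2kC\,v_s^a\sqrt{t-s+1}$.

*Proof.* Let $M\le t-s+1$ be the number of counted times $i$ with $a_{i+1}=a$. Whether $i$ is counted is known at time $i$, so $\mathbb E[D_s^a]\le k\,\mathbb E[M]$. The event $M>j$ requires that $a$ enters at $s$ and that its next $j$ rewards keep its total nonnegative. By (4), $\mathbb P[M>j]\le Cv_s^a/\sqrt{j+1}$. Sum over $j=0,\dots,t-s$. □

Let $G_t$ be the event that every arm of negative mean has a negative total at all times $i\ge t/2$. Since $\sum_t\varepsilon_t=\infty$, every arm is almost surely pulled infinitely often. The strong law of large numbers then gives $\mathbb P[G_t]\to1$.

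Let $B_i$ be the event that $X_i^a\ge0$ for some $a\in R$. On $B_t\cap G_t$, let $\sigma$ be the smallest time such that $B_\sigma,\dots,B_t$ all hold. At least half of the times $i\in[\sigma,t]$ satisfy $i\ge t/2$. At each such time, some arm of $R$ with a nonnegative total leads, and its latest entry is no earlier than $\sigma$. On $B_t\cap G_t$ we therefore have

$$
\sum_{a\in R}\sum_{s=0}^t\frac{D_s^a}{t-s+1}\ge\frac1{t-\sigma+1}\sum_{a\in R}\sum_{s=\sigma}^tD_s^a\ge\frac12 .
$$

Markov's inequality and Claims 2 and 3 give

$$
\mathbb P[B_t\cap G_t]\le4kC\sum_{a\in R}\sum_{s=0}^t\frac{v_s^a}{\sqrt{t-s+1}}\to0 .
$$

On $G_t\setminus B_t$, arm $n$ is the only leader. Hence $\mathbb P[a_{t+1}=n]\ge(1-\varepsilon_{t+1})\,\mathbb P[G_t\setminus B_t]\to1$. □
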